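\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[ruled, linesnumbered]{algorithm2e}
\usepackage{cite}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bPhi}{\boldsymbol\Phi}
\newcommand{\bphi}{\boldsymbol\varphi}
\newcommand{\bpsi}{\boldsymbol\psi}
\newcommand{\beps}{\boldsymbol\epsilon}
\newcommand{\bnu}{\boldsymbol\nu}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\bu}{\mathbf u}
\newcommand{\bv}{\mathbf v}
\newcommand{\br}{\mathbf r}
\newcommand{\ba}{\mathbf a}
\newcommand{\bb}{\mathbf b}
\newcommand{\bh}{\mathbf h}
\newcommand{\bJ}{\mathbf J}
\newcommand{\act}{\mathcal A}
\newcommand{\supp}{\mathcal S}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\runs}{runs}
\DeclareMathOperator{\diag}{diag}

\newtheorem{thm}{Theorem}[section]
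\newtheorem{defi}[thm]{Definition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\numberwithin{equation}{section}

\title{An Optimal Deletion Criterion for Totally Positive Dictionaries:\\
Sparse Recovery in Fixed-Parameter Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse recovery and subset selection are difficult on coherent dictionaries, such as sampled exponentials, Gaussians and monomials. Backward Regression copes with coherence, but it needs full column rank, and its guarantee scales with the smallest singular value of the whole dictionary. We remove both limitations for totally positive dictionaries. For sparsity $k$ and at least $2k$ measurements, we give a deterministic deletion criterion which, given a bound on the noise, never selects a wrong atom and selects every atom whose coefficient exceeds an explicit threshold. No method, exhaustive search included, can guarantee a smaller threshold. The signs and positions of the coefficients are arbitrary. The running time is $(2k)^{O(k)}$ times a fixed polynomial in the input length, whereas exhaustive search over $m$ atoms visits $\binom mk$ subsets. With exactly $2k$ measurements, positivity of the maximal minors suffices, and a variant recovers signals above the threshold after reading only $O(k^4\log m)$ atoms. In particular, a $k$-term polynomial of degree below $m$ can be recovered from its values at any $2k$ positive points in $(2k)^{O(k)}\log^2 m$ arithmetic operations. If, in addition, $k$ intervals that separate the non-zero coefficients are known, a replacement algorithm succeeds from $2k$ measurements in polynomial time.
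\end{abstract}

\section{Introduction}

Resolving a decay curve into exponentials, locating point sources behind a blur, and interpolating a polynomial with few terms are instances of one task. We are given a dictionary $\bPhi=[\bphi_1,\dots,\bphi_m]\in\R^{n\times m}$ of \emph{atoms} and a target $\by$, and seek
\begin{equation}\label{eq:problem}
\min_{|B|=k}\|\br_B\|,\qquad \br_B=(\mathbf I-\bPhi_B\bPhi_B^+)\by ,
\end{equation}
where $\|\cdot\|$ is the Euclidean norm. For general $\by$, this is subset selection. In sparse recovery, $\by=\bPhi\bx+\beps$ for a vector $\bx$ with at most $k$ non-zero entries, called $k$-sparse, and the goal is the support $\supp$ of $\bx$.

Backward Regression starts from the active set $\act=\{1,\dots,m\}$ and repeatedly deletes the atom $t$ with the smallest score $g_t=\|\br_{\act\setminus t}\|$. If $\bPhi$ has full column rank and $\act\supseteq\supp$, the scores satisfy
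\begin{equation}\label{eq:score}
g_t\le\|\beps\|\quad\text{if }x_t=0,
\qquad\text{and}\qquad
g_t\ge d_t|x_t|-\|\beps\| ,
\end{equation}
with the smallest singular value $\sigma_{\min}(\bPhi)$ in the role of $d_t$. These two inequalities account for the success of the algorithm on coherent dictionaries \cite{couvreur,ament}. However, $\sigma_{\min}(\bPhi)$ deteriorates as a dictionary is refined, and when the other atoms span $\R^n$, the score of an atom is zero.

Exhaustive search has neither defect. The best residual over all $k$-subsets that avoid $t$ satisfies \eqref{eq:score} with
\begin{equation}\label{eq:d}
d_t=\min\big\{\dist(\bphi_t,\col\bPhi_B)\;:\;|B|=2k-1,\ t\notin B\big\},
\end{equation}
because two $k$-sparse vectors differ in at most $2k$ entries. Here $\col$ denotes the column space, and from now on $d_t$ always has the value \eqref{eq:d}. It can be positive with only $2k$ measurements, the fewest that determine all $k$-sparse vectors.

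We show that scores with exactly this guarantee can be computed without exhaustive search whenever the dictionary is totally positive. The method never looks inside long intervals of inactive atoms. It lets each interval supply any vector that \emph{some} totally positive dictionary could supply in its place, and uses the resulting fits to decide where to look next. The cost is exponential in $k$, but $k$ no longer appears in the exponent of $m$. We obtain a cost polynomial in $k$ only under an additional assumption, in Section~\ref{sec:srr}.

\section{Prior Work}

Couvreur and Bresler \cite{couvreur} showed that Backward Regression solves \eqref{eq:problem} when the optimal residual is small. The following explicit bound is our starting point.

\begin{thm}[Ament and Gomes \cite{ament}]\label{thm:ag}
Suppose that $\bPhi$ has full column rank and $|\supp|=k$. If $2\|\beps\|<\sigma_{\min}(\bPhi)\min_{t\in\supp}|x_t|$, then Backward Regression returns $\supp$.
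\end{thm}

For arbitrary dictionaries and targets, \eqref{eq:problem} is NP-hard \cite{natarajan} and needs time $m^{\Omega(k)}$ under standard conjectures \cite{gupte}. Polynomial-time prediction bounds exist for arbitrary dictionaries when the support is random \cite{cms}. We keep the signal arbitrary and restrict the dictionary.

\begin{defi}
A matrix is \emph{totally positive} if all its minors are positive. An $n\times m$ matrix with $m\ge n$ is \emph{Chebyshev} if all its $n\times n$ minors are positive. We call $\bPhi$ \emph{$k$-admissible} if $m\ge 2k$ and $\bPhi$ is either totally positive with $n\ge2k$, or Chebyshev with $n=2k$.
\end{defi}

For any increasing sequences $s_i$ and $\lambda_j$, the matrices with entries $e^{s_i\lambda_j}$ and $e^{-(s_i-\lambda_j)^2}$ are totally positive. So are those with entries $s_i^{\,j-1}$ and $1/(s_i+\lambda_j)$ if the sequences are positive \cite{pinkus}. Neighboring atoms can be arbitrarily close to parallel.

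Three lines of work address such dictionaries. \emph{Non-negative} signals can be recovered by convex programming without any separation \cite{decastro,schiebinger,eftekhari}. For \emph{signed} signals, guarantees for convex programs require a separation comparable to the width of the kernel \cite{candes,bernstein}, and Marmary and Grussler \cite{marmary} exhibit classes of Chebyshev matrices on which basis pursuit fails. \emph{Prony-type} methods handle signed signals with $2k$ measurements, but rely on algebraic structure, such as sample points in geometric progression \cite{benor,peter}. For arbitrary positive rational points, Borodin and Tiwari \cite{borodin} proved that the existence of a sparse interpolating polynomial is decidable. Kaltofen and Pernet \cite[Section 5]{kaltofen} observed that $2(k+e)$ values at positive points determine a $k$-term polynomial despite $e$ errors, and left efficient decoding open. On the statistical side, Demanet and Nguyen \cite{demanet} relate the minimax error of super-resolution to the conditioning of $2k$ atoms. We know of no earlier method that reaches these limits on every admissible dictionary in time $f(k)$ times a fixed polynomial.

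Several of our tools are classical. The reweighting scheme is that of Littlestone \cite{littlestone} and Clarkson \cite{clarkson}. The coordinates \eqref{eq:v} are a discrete form of the Bernstein-type bases of Carnicer and Pe\~na \cite{carnicer}, and Lemma~\ref{lem:runs}(a) is their variation-diminishing property. That positivity can be checked locally, as in Lemma~\ref{lem:insert}, goes back to Fekete's criterion \cite{pinkus}; see also the insertion of columns in \cite{johnson} and the gluing of positive configurations in \cite{fock}. We prove the versions that we use.

\section{Main Results}

We describe the deletion criterion first, then state its guarantees, and finally prove them. Throughout this section, $\bPhi$ is $k$-admissible.

\subsection{A Relaxed Deletion Criterion}\label{sec:alg}

Fix an atom $t$. The algorithm keeps positive weights $w_1,\dots,w_m$ with sum $W$. Let $L=2k^2$ and $q_0=1$. For $1\le\ell\le L$, let $q_\ell$ be the least index with $w_1+\dots+w_{q_\ell}\ge \ell W/L$, so that $q_L=m$. The \emph{active set} $\act$ consists of all indices within distance $n$ of one of $q_0,\dots,q_L,t$. A \emph{gap} is a maximal interval of inactive indices. By construction,
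\begin{enumerate}
\item[(G1)] there are at most $(2n+1)(L+2)$ active indices and $L+1$ gaps,
\item[(G2)] each gap has weight less than $W/L$, and
\item[(G3)] each gap has $n$ consecutive active indices on either side.
\end{enumerate}

Let $\ba_1,\ba_2,\dots$ be the atoms to the left of a gap $G$ and $\bb_1,\bb_2,\dots$ those to its right, both counted outward. The \emph{coordinates} $\bv^G(\bu)=(v_1(\bu),\dots,v_n(\bu))$ of $\bu\in\R^n$ are
\begin{equation}\label{eq:v}
v_r(\bu)=\det[\ba_{r-1},\dots,\ba_1,\ \bu,\ \bb_1,\dots,\bb_{n-r}].
\end{equation}
By (G3), they involve active atoms only. For a real vector $\bv$, let $\runs(\bv)$ be the greatest length of a subsequence of non-zero entries with alternating signs.

\begin{defi}
A \emph{relaxed fit} consists of a set $B\subseteq\act\setminus t$, a set of gaps that it \emph{opens}, and a budget $j_G\ge1$ for each opened gap, where $|B|+\sum_G j_G\le k$, together with a vector
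\[
\hat\by=\bPhi_B\mathbf c+\sum_{G\text{ opened}}\bu_G,\qquad \runs(\bv^G(\bu_G))\le j_G .
\]
\end{defi}

Once $B$ and a sign pattern for each $\bv^G(\bu_G)$ are fixed, minimizing $\|\by-\hat\by\|$ is a least-squares problem with linear inequality constraints. Such a choice is described by at most $k$ items, each of which is an active atom or a triple of a gap, the start of a run, and its sign. By (G1), there are $O(nk^2)$ possible items. A best relaxed fit is therefore found by solving $(nk)^{O(k)}$ convex problems. Algorithm~\ref{alg:score} repeats this step and doubles the weights in the gaps that were opened.

\begin{algorithm}[t]
\KwData{Matrix $\bPhi\in\R^{n\times m}$, target $\by$, sparsity $k$, atom $t$}
\KwResult{Score $g$}
$w_1,\dots,w_m\leftarrow1$, \ $g\leftarrow0$\\
\For{$T=\lceil 6k\ln m\rceil$ rounds}{
form $\act$ and its gaps from the weights\\
$\hat\by\leftarrow$ a relaxed fit that minimizes $\|\by-\hat\by\|$\\
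$g\leftarrow\max(g,\|\by-\hat\by\|)$\\
double $w_i$ for every $i$ in a gap opened by this fit
}
\caption{Relaxed Deletion Score}\label{alg:score}
\end{algorithm}

If $n\le8k^2$, we define $g_t$ as the output of Algorithm~\ref{alg:score}. Otherwise $\bPhi$ is totally positive, and we first reduce the number of rows. Arrange the indices in a circle, with $m$ next to $1$, and let $N_t$ be the set of indices within cyclic distance $2k-1$ of $t$. The set
\begin{equation}\label{eq:polytope}
\big\{\bnu\in\R^n_{\ge0}\;:\;\bPhi_{N_t}^\top\diag(\bnu)\bPhi_{N_t}=\bPhi_{N_t}^\top\bPhi_{N_t}\big\}
\end{equation}
is a polytope that contains the all-ones vector. Write that vector as a convex combination $\sum_i\alpha_i\bnu_i$ of at most $n+1$ vertices. For each $i$, multiply $\bPhi$ and $\by$ by $\diag(\bnu_i)^{1/2}$, discard the rows of weight zero, and let $g_{t,i}$ be the output of Algorithm~\ref{alg:score}. We then set $g_t^2=\sum_i\alpha_i\,g_{t,i}^2$.

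\subsection{Theoretical Guarantees}

Our main theorem states that these scores have the guarantee of exhaustive search.

\begin{thm}\label{thm:main}
Let $\bPhi$ be $k$-admissible. For every decomposition $\by=\bPhi\bx+\beps$ with $k$-sparse $\bx$ and every atom $t$,
\[
g_t\le\|\beps\|\quad\text{if }x_t=0,
\qquad\text{and}\qquad
g_t\ge d_t|x_t|-\|\beps\| .
\]
For rational $\bPhi$ and $\by$, all $g_t^2$ are computed deterministically in time $(2k)^{O(k)}$ times a fixed polynomial in the input length.
\end{thm}

The running time is polynomial for $k=O(\log m/\log\log m)$. Comparing the two inequalities gives the following.

\begin{cor}\label{cor:select}
In the setting of Theorem~\ref{thm:main}:
\begin{enumerate}
\item[(a)] If $\|\beps\|\le\eta$, then $\{t:g_t>\eta\}$ is contained in $\supp$ and contains every $t$ with $d_t|x_t|>2\eta$.
\item[(b)] The $|\supp|$ largest scores are exactly those on $\supp$, provided that
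\begin{equation}\label{eq:bound}
2\|\beps\|<\min_{t\in\supp}d_t|x_t| .
\end{equation}
\end{enumerate}
\end{cor}

Part (a) concerns each atom separately, so other coefficients may lie far below the noise. Part (b) needs no knowledge of the noise level. If $\bPhi$ has full column rank, then $d_t\ge\sigma_{\min}(\bPhi)$, so \eqref{eq:bound} is implied by the condition of Theorem~\ref{thm:ag}. Unlike that condition, it remains meaningful for $m>n$. Moreover, the threshold in (a) is exact for every dictionary and every atom.

\begin{prop}\label{prop:sharp}
Fix $\eta>0$ and an atom $t$. Consider any selection rule that returns a subset of $\supp$ whenever $\bx$ is $k$-sparse and $\|\beps\|\le\eta$. For some such $\bx$ and $\beps$ with $d_t|x_t|=2\eta$, the rule misses $t$.
\end{prop}

As in \cite{couvreur,ament}, the recovery guarantee carries over to subset selection.

\begin{cor}\label{cor:subset}
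Let $\bPhi$ be $k$-admissible, and let $\bx$ be a least-squares fit to $\by$ on $k$ atoms, with $k$ non-zero coefficients. If its residual satisfies \eqref{eq:bound} in place of $\beps$, then its support is the unique solution of \eqref{eq:problem} and carries the $k$ largest scores.
\end{cor}

Although \eqref{eq:d} is a minimum over many subsets, Lemma~\ref{lem:window} shows that $2k$ of them suffice. Hence \eqref{eq:bound} can be checked in polynomial time on the returned fit, and then certifies that the fit is optimal.

With the minimal number of measurements, most of the dictionary need not be read at all.

\begin{thm}\label{thm:fast}
Let $\bPhi$ be Chebyshev with $n=2k$, and let $\by=\bPhi\bx+\beps$, where $\bx$ is $k$-sparse and \eqref{eq:bound} holds. A deterministic algorithm finds $k$ atoms that include $\supp$. It reads $O(k^4\log m)$ columns of $\bPhi$ and uses $(2k)^{O(k)}\log^2m$ arithmetic operations and comparisons. In particular, it recovers every $k$-sparse $\bx$ exactly if $\beps=\mathbf 0$.
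\end{thm}

\begin{cor}\label{cor:interp}
A real polynomial with at most $k$ terms and degree below $m$, where $m\ge2$, can be recovered from its values at any $2(k+e)$ distinct positive points, of which at most $e\ge0$ are arbitrarily wrong, in $(2k+2e)^{O(k+e)}\log^2m$ arithmetic operations and comparisons.
\end{cor}

Thus the codes of Kaltofen and Pernet \cite{kaltofen} can be decoded up to half their minimum distance in fixed-parameter time. Their question asks for polynomial time, which we do not obtain.

\subsection{Proofs}

We use three elementary facts about minors.
\begin{enumerate}
\item[(F1)] \emph{Rotation.} Moving the first column of a matrix to the end and multiplying it by $(-1)^{q-1}$ preserves the value of every $q\times q$ minor.
\item[(F2)] \emph{The Pl\"ucker relation.} Let $E$ be a set of $n-2$ columns of a matrix with $n$ rows, and let $[ij]$ be the minor on $E\cup\{i,j\}$. For $i<j<p<q$ outside $E$, we have $[ip][jq]=[ij][pq]+[iq][jp]$.
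\item[(F3)] \emph{Augmentation.} Let $\bJ$ be the $n\times n$ matrix with $i$-th column $(-1)^{i-1}\mathbf e_{n+1-i}$. Then $\bPhi$ is totally positive if and only if $[\bPhi,\bJ]$ is Chebyshev. Indeed, expansion along the columns of $\bJ$, from last to first, identifies the maximal minors of $[\bPhi,\bJ]$ with the minors of $\bPhi$.
\end{enumerate}

The first lemma shows that an atom is hardest to distinguish from its immediate neighbors.

\begin{lem}\label{lem:window}
Let $\bPhi$ be $k$-admissible. If $B$ attains the minimum in \eqref{eq:d}, then $B\cup t$ is a cyclic interval. Consequently, $d_t$ is determined by the Gram matrix of $\bPhi_{N_t}$.
\end{lem}

\begin{proof}
We only use that all $2k\times2k$ minors are positive. By (F1), we may assume $t=1$. If $B\cup t$ is not a cyclic interval, there are $t<p<c<q$ with $c\in B$ and $p,q\notin B$. Let $E=B\setminus c$. For $i\notin E$, project $\bphi_i$ onto the orthogonal complement of $\col\bPhi_E$, normalize it, and multiply it by $(-1)^{|\{e\in E:e<i\}|}$. Let $\rho_{ij}$ be the inner products of the resulting unit vectors.

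For $i<j$ and $i'<j'$ outside $E$, the Cauchy--Binet formula gives $\det(\bPhi_{E\cup\{i,j\}}^\top\bPhi_{E\cup\{i',j'\}})>0$. Taking the Schur complement of the block indexed by $E$ turns this into
\[
\rho_{ii'}\rho_{jj'}-\rho_{ij'}\rho_{ji'}>0 .
\]
The choices $(i,j,i',j')=(t,q,c,q)$ and $(t,p,p,c)$ yield $\rho_{tq}\rho_{qc}<\rho_{tc}<\rho_{tp}\rho_{pc}$. Hence $|\rho_{tc}|<\max(|\rho_{tp}|,|\rho_{tq}|)$. Since
\[
\dist(\bphi_t,\col\bPhi_{E\cup i})^2=(1-\rho_{ti}^2)\dist(\bphi_t,\col\bPhi_E)^2,
\]
replacing $c$ by $p$ or by $q$ decreases the distance, which is a contradiction.
\end{proof}

A \emph{slot} of a Chebyshev matrix is a position between two adjacent columns with at least $n$ columns on either side. Deleting the atoms of a gap leaves a slot, and \eqref{eq:v} defines coordinates $\bv$ at any slot. The linear map $\bv$ is invertible, because $v_r(\ba_i)=0$ for $i<r$ and $v_r(\ba_r)\ne0$. We say that $\bpsi_1,\dots,\bpsi_j$ \emph{can be inserted} if placing them in the slot, in this order, gives a Chebyshev matrix.

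\begin{lem}\label{lem:insert}
A vector $\bpsi$ can be inserted if and only if all its coordinates are positive.
\end{lem}

\begin{proof}
The coordinates are minors of the extended matrix, so the condition is necessary. For sufficiency, use (F1) to make $\bpsi$ the first column. Consider the minor formed by $\bpsi$ and a set $B$ of $n-1$ old columns, and let $F$ be the set of remaining old columns. We use induction on $\max F-\min F$.

If $F$ is an interval, the minor is a coordinate of $\bpsi$ and thus positive. Otherwise, some $c\in B$ lies between $p=\min F$ and $q=\max F$. With $E=B\setminus c$, (F2) gives
\[
[\bpsi\,c][pq]=[\bpsi\,p][cq]+[\bpsi\,q][pc].
\]
The minors $[pq]$, $[cq]$ and $[pc]$ are positive by assumption. The minors $[\bpsi\,p]$ and $[\bpsi\,q]$ are positive by induction, since each replaces an endpoint of $F$ by $c$. Hence $[\bpsi\,c]>0$.
\end{proof}

The next lemma shows that, up to closure, the constraint in a relaxed fit describes exactly what $j$ unknown atoms can produce.

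\begin{lem}\label{lem:runs}
Fix a slot and $j\ge1$.
\begin{enumerate}
\item[(a)] If $\bpsi_1,\dots,\bpsi_j$ can be inserted, then $\runs(\bv(\bu))\le j$ for every $\bu$ in their span.
\item[(b)] If $\bv(\bu)$ has no zero entry and $\runs(\bv(\bu))=j$, then $\bu$ lies in the span of $j$ vectors that can be inserted.
\end{enumerate}
\end{lem}

\begin{proof}
Suppose that $\bpsi$ has been inserted, and let $\bv'$ denote the coordinates at the slot immediately to its right. Put $\theta_r=v_r(\bu)/v_r(\bpsi)$. Then $v_1'=v_1$, and for $1\le r<n$,
\begin{equation}\label{eq:rolle}
\Delta_r\,v'_{r+1}(\bu)=v_r(\bpsi)\,v_{r+1}(\bpsi)\,(\theta_{r+1}-\theta_r),
\end{equation}
where $\Delta_r=\det[\ba_r,\dots,\ba_1,\bb_1,\dots,\bb_{n-r}]>0$. This is (F2) for the columns $\ba_r,\bpsi,\bu,\bb_{n-r}$, with $E$ consisting of $\ba_1,\dots,\ba_{r-1}$ and $\bb_1,\dots,\bb_{n-r-1}$. Thus the last $n-1$ entries of $\bv'(\bu)$ have the signs of the successive differences of $\theta$. They do not change when a multiple of $\bpsi$ is added to $\bu$. We prove both claims by induction on $j$. The case $j=1$ is Lemma~\ref{lem:insert}, so let $j\ge2$.

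(a) Take $\bpsi=\bpsi_1$. By induction and \eqref{eq:rolle}, the differences of $\theta$ have at most $j-1$ runs. If $\theta$ had $j+1$ entries of alternating sign, there would be $j$ differences of alternating sign between them. Hence $\runs(\bv(\bu))=\runs(\theta)\le j$.

(b) Let $s_1,\dots,s_j$ be the signs of the maximal blocks of constant sign in $\bv(\bu)$. Choose numbers $\theta_r$ with the signs of $v_r(\bu)$ such that $|\theta_r|$ strictly decreases in the first block and strictly increases in each later block. Define $\bpsi$ by $v_r(\bpsi)=v_r(\bu)/\theta_r>0$, and insert it by Lemma~\ref{lem:insert}.

The differences of $\theta$ have sign $s_2$ up to the end of the second block. For $i\ge3$, they have sign $s_i$ on entering and within block $i$. So they are non-zero and have $j-1$ runs. Choose $c$ such that $v_1(\bu-c\bpsi)$ has sign $s_2$. By \eqref{eq:rolle}, $\bv'(\bu-c\bpsi)$ has no zero entry and $j-1$ runs. Induction at the new slot supplies the other $j-1$ vectors.
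\end{proof}

Call a relaxed fit \emph{clean} if none of the gaps that it opens meets $\supp$. Such a fit and the true signal can be placed in one admissible dictionary, which separates them.

\begin{lem}\label{lem:separate}
Let $\bx$ be $k$-sparse and let $\hat\by$ be a clean relaxed fit. Let $i$ be an atom such that $i\notin B$ and no opened gap meets $N_i$. Then $\|\bPhi\bx-\hat\by\|\ge d_i|x_i|$.
\end{lem}

\begin{proof}
Each $\bu_G$ is a limit of vectors whose coordinates are non-zero and have at most $j_G$ runs. By continuity, we may assume that $\bu_G$ itself has this form.

Treat the opened gaps one at a time. Delete the atoms of $G$ and use Lemma~\ref{lem:runs}(b) to insert at most $j_G$ vectors whose span contains $\bu_G$. In the totally positive case, apply the lemma to $[\bPhi,\bJ]$ and use (F3). By (G3), neither the augmentation nor the treatment of one gap changes the coordinates of another. The resulting dictionary $\bPhi'$ is $k$-admissible.

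Since the fit is clean, $\bPhi'$ still contains all atoms in $\supp$. The atom $i$ has the same neighborhood $N_i$ in both dictionaries, and so the same value $d_i$ by Lemma~\ref{lem:window}. If $x_i=0$, there is nothing to prove. Otherwise, $\bPhi\bx-\hat\by$ equals $x_i\bphi_i$ plus a combination of at most $(k-1)+k$ other columns of $\bPhi'$, and the claim follows from \eqref{eq:d}.
\end{proof}

\begin{lem}\label{lem:clean}
If $|\supp|\le k$, then the fit is clean in at least one round of Algorithm~\ref{alg:score}.
\end{lem}

\begin{proof}
Suppose not. Then each round doubles the weight of some atom in $\supp$, so one of them ends with weight at least $2^{T/k}$. A fit opens at most $k$ gaps, so by (G2), each round multiplies $W$ by at most $1+k/L=1+1/(2k)$. Hence $2^{T/k}\le m\,e^{T/(2k)}$, that is, $(\ln2-\frac12)T\le k\ln m$. This contradicts $T\ge6k\ln m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
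We first consider the output $g$ of Algorithm~\ref{alg:score}. If $x_t=0$, then $\bPhi\bx$ is a relaxed fit in every round. Indeed, take $B=\supp\cap\act$, open the gaps that meet $\supp$ with $j_G=|\supp\cap G|$, and apply Lemma~\ref{lem:runs}(a). Thus $g\le\|\beps\|$.

For the second inequality, take a round with a clean fit, which exists by Lemma~\ref{lem:clean}. All of $N_t$ is active, because $n\ge2k$ and $\act$ contains every index within distance $n$ of $t$, $1$ or $m$. Lemma~\ref{lem:separate} therefore gives
\[
g\ge\|\by-\hat\by\|\ge d_t|x_t|-\|\beps\| .
\]

Next we consider the reduction of the rows. The set \eqref{eq:polytope} is bounded, since the entries of $\bPhi$ are positive. It is defined by at most $|N_t|(|N_t|+1)/2<8k^2$ equations, so each vertex has fewer than $8k^2$ non-zero entries. It has at least $2k$ of them, because $\bPhi_{N_t}$ has rank at least $2k$. Each reduced dictionary is thus totally positive and $k$-admissible. By Lemma~\ref{lem:window}, it has the same value $d_t$ as $\bPhi$.

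The noise in the $i$-th reduced problem has norm $\eta_i=\|\diag(\bnu_i)^{1/2}\beps\|$, and $\sum_i\alpha_i\eta_i^2=\|\beps\|^2$. If $x_t=0$, then $g_{t,i}\le\eta_i$ for all $i$, and so $g_t\le\|\beps\|$. In every case, the triangle inequality gives
\[
g_t+\|\beps\|\ge\Big(\sum_i\alpha_i(g_{t,i}+\eta_i)^2\Big)^{1/2}\ge d_t|x_t| .
\]

Finally, the decomposition into vertices takes polynomial time \cite{gls}. Scaling the rows multiplies all coordinates \eqref{eq:v} by one positive number. We can therefore place the weights $\bnu_i$ in the squared objective and keep all data rational. Each of the at most $m(n+1)T$ rounds solves $(2k)^{O(k)}$ convex quadratic programs, and each of these can be solved exactly in polynomial time \cite{kozlov}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
By \eqref{eq:d}, there is a $2k$-sparse $\bh$ with $h_t=2\eta/d_t$ and $\|\bPhi\bh\|=2\eta$. Write $\bh=\bx-\bx'$ with $k$-sparse $\bx,\bx'$ and $x'_t=0$. The target $\by=\bPhi(\bx+\bx')/2$ is at distance $\eta$ from both $\bPhi\bx$ and $\bPhi\bx'$. Because of $\bx'$, the rule cannot select $t$ on this target, so it misses $t$ for $\bx$.
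\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subset}]
Let $\beps$ be the residual of $\bx$. Any other set of $k$ atoms misses some $t\in\supp$. By \eqref{eq:d}, its residual has norm at least $d_t|x_t|-\|\beps\|>\|\beps\|$. The claim about the scores is Corollary~\ref{cor:select}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fast}]
Run Algorithm~\ref{alg:score} once with no distinguished atom, so that any $B\subseteq\act$ is allowed. The proofs of Lemmas~\ref{lem:separate} and~\ref{lem:clean} are unaffected. In each round, also evaluate all $k$-subsets of $\act$. Return the subset with the smallest residual over all rounds.

As $\bPhi\bx$ is always a relaxed fit, every chosen fit satisfies $\|\bPhi\bx-\hat\by\|\le2\|\beps\|$. Take a round with a clean fit, and suppose that some $i\in\supp$ is inactive. Its gap is not opened, so by (G3), no opened gap meets $N_i$. Lemma~\ref{lem:separate} then contradicts \eqref{eq:bound}. Hence $\supp\subseteq\act$ in this round, and the returned subset has residual at most $\|\beps\|$. If it missed some $i\in\supp$, then \eqref{eq:d} would give $d_i|x_i|\le2\|\beps\|$, again contradicting \eqref{eq:bound}. Without noise, least squares on the returned atoms yields $\bx$.

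By (G1), each round reads $O(k^3)$ columns. The weights are piecewise constant with $O(kT)$ pieces, so maintaining them and finding the $q_\ell$ costs $O(k^3\log^2m)$ operations in total. Each convex problem projects $\by$ onto a cone with at most $kn$ generators in $\R^n$. It can be solved by least squares on every independent subset of generators, keeping the best solution with non-negative coefficients. For $n=2k$, this and the search over $k$-subsets of $\act$ take $(2k)^{O(k)}$ operations.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:interp}]
For points $0<s_1<\dots<s_n$ with $n=2(k+e)$, the matrix $\bPhi=(s_i^{\,j-1})$ is totally positive. By (F3), $[\bPhi,\bJ]$ is Chebyshev. The observed values are a combination of at most $k+e$ of its columns, so Theorem~\ref{thm:fast} applies without noise.
\end{proof}

\section{Replacement Steps for Separated Signals}\label{sec:srr}

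\subsection{Motivation and Algorithm Design}

The exponential factor above comes from guessing how the signal is distributed over the gaps. If a partition that separates its non-zero entries is known, no guessing is needed. Like Stepwise Regression with Replacement \cite{ament}, the next algorithm keeps an active set of fixed size and exchanges one atom at a time. It chooses the exchanges by following a piecewise linear path, in the manner of Lemke \cite{lemke}.

Let $\bPhi$ be Chebyshev with $n=2k$, and partition $\{1,\dots,m\}$ into $k$ intervals, called \emph{cells}, with at least two indices each. Arrange the signed atoms of a cell $[a,b]$ in the ring
\[
+a,\ +(a+1),\ \dots,\ +b,\ -a,\ -(a+1),\ \dots,\ -b,
\]
in which $-b$ is followed by $+a$. A \emph{sector} consists of the coefficient vectors on the cell that are non-negative combinations of two adjacent members of the ring. Let $\mathcal M$ be the set of vectors in $\R^m$ whose restriction to each cell lies in a sector. It contains every vector with at most one non-zero entry per cell.

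Algorithm~\ref{alg:replace} moves within $\mathcal M$ from $\mathbf 0$ to a solution of $\bPhi\bz=\by$. Its active set $\act$ consists of the $2k$ atoms of the current sectors.

\begin{algorithm}[t]
\KwData{Matrix $\bPhi\in\R^{2k\times m}$, target $\by$, partition into $k$ cells}
\KwResult{Coefficients $\bz$}
$\bz\leftarrow\mathbf 0$, and choose any sector in each cell\\
write $\by=\sum_s c_s\bphi_s$, where $s$ runs over the $2k$ endpoints of the cells\\
\For{each endpoint $s$}{
$\tau\leftarrow1$\\
\While{$\tau>0$}{
$\bh_\act\leftarrow c_s\bPhi_\act^{-1}\bphi_s$, with $\bh$ zero elsewhere\\
$\theta\leftarrow$ the largest value in $[0,\tau]$ such that $\bz+\theta\bh$ stays in the current sectors\\
$\bz\leftarrow\bz+\theta\bh$, \ $\tau\leftarrow\tau-\theta$\\
\If{$\tau>0$}{take a member whose coefficient is about to become negative, and replace it by the other ring neighbor of its partner}
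}
}
\caption{Replacement within Cells}\label{alg:replace}
\end{algorithm}

\subsection{Theoretical Guarantee}

\begin{thm}\label{thm:cells}
Let $\bPhi$ be Chebyshev with $n=2k$. Algorithm~\ref{alg:replace} stops after at most $2km$ replacements. If $\by=\bPhi\bx+\beps$ and $\bx$ has at most one non-zero entry per cell, then $d_t|z_t-x_t|\le\|\beps\|$ for every $t$.
\end{thm}

For such signals, the scores $d_t|z_t|$ therefore satisfy \eqref{eq:score}, and the conclusions of Corollary~\ref{cor:select} hold in polynomial time. The atoms of the signal may still be arbitrarily close to parallel.

\begin{proof}
\emph{Termination.} Fix an endpoint $s$. If $s\notin\act$, Cramer's rule shows that the coefficient of $p\in\act$ in $\bPhi_\act^{-1}\bphi_s$ has sign $(-1)^\ell$, where $\ell$ is the number of active indices strictly between $p$ and $s$. Each cell has two active indices $p<q$. Their signs are therefore $(+,-)$ if the cell begins at or after $s$, and $(-,+)$ if it ends at or before $s$. If $s\in\act$, the same holds with zeros allowed. So while $s$ is processed, the weak signs of $(h_p,h_q)$ in a given cell never change.

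By symmetry, suppose that $h_p\le0\le h_q$ in the cell $[a,b]$. A sector with two positive atoms can only lose its left one, so it moves to the right. A sector with two negative atoms moves to the left. Both paths end in the sector $\{+b,-a\}$, which is never left. The sector $\{-b,+a\}$ leads to the start of one of the two paths. Thus the cell undergoes at most $b-a+1$ replacements, including those with step length zero. Summing over cells and endpoints gives the bound $2km$. At the end, $\bz\in\mathcal M$ and $\bPhi\bz=\by$.

\emph{Uniqueness.} Let $\bz,\bz'\in\mathcal M$. We claim that $\bz-\bz'$ has at most two runs in each cell. Otherwise, up to a global sign, it has signs $+,-,+$ at three indices of one cell. The middle index is interior to the cell, so one of the summands $\bz$ and $-\bz'$ lies in a sector with two negative atoms. The other summand must then have two non-adjacent positive entries, which no sector allows. Hence $\runs(\bz-\bz')\le n$.

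A non-zero vector $\bh$ with at most $n$ runs is not in the kernel of $\bPhi$. This is clear if it has at most $n$ non-zero entries. Otherwise, split its support into $n$ consecutive groups of constant sign. By multilinearity, the $n$ vectors $\sum_i|h_i|\bphi_i$, with the sum taken over one group each, have a positive determinant. Their signed sum $\bPhi\bh$ is therefore non-zero. Together with the first step, this shows that $\bPhi$ maps $\mathcal M$ bijectively onto $\R^n$.

\emph{Stability.} The segment from $\bPhi\bx$ to $\by$ is covered by finitely many closed segments, on each of which the inverse of this bijection equals $\bPhi_\act^{-1}$ for some $\act$. For $t\in\act$, row $t$ of $\bPhi_\act^{-1}$ has norm $1/\dist(\bphi_t,\col\bPhi_{\act\setminus t})\le1/d_t$. For $t\notin\act$, the coefficient stays zero. Since $\bx\in\mathcal M$, summing along the segment gives $|z_t-x_t|\le\|\beps\|/d_t$.
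\end{proof}

\section{Conclusion}

On totally positive dictionaries, the two inequalities behind Backward Regression can be attained without full column rank. They hold from $2k$ measurements onward, for arbitrary signs and positions, and with the best possible threshold for every atom. The cost is $(2k)^{O(k)}$ times a fixed polynomial. With exactly $2k$ measurements, it is polynomial if a separating partition is given. The results are theoretical, and the enumeration in Algorithm~\ref{alg:score} is practical only for small $k$. We leave open whether the exact threshold, or even noiseless recovery from exactly $2k$ measurements, can be attained on every admissible dictionary and for all signals in time polynomial in $k$.

\end{document}
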